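# Accelerated value iteration in linear memory via tree mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Value iteration stores one value vector, but the number of Bellman backups it needs grows linearly with the horizon $H=1/(1-\gamma)$. Anderson mixing tries to do better by storing a few more vectors. We prove that a constant number of vectors is enough to make the dependence on the horizon polylogarithmic, at the price of a factor polynomial in the number of states. For every discounted Markov decision process with $n$ states, rewards in $[0,1]$ and any finite number of actions, our randomized algorithm computes the optimal value to accuracy $\varepsilon$ from an expected $O(n^5\log^2 n\,\log^3(H/\varepsilon))$ black-box backups, each accurate to $O(\log(H/\varepsilon))$ bits. It uses $O(n\log(H/\varepsilon))$ bits of memory, which is the order of the size of the answer. If greedy transition probabilities can also be read, a deterministic variant needs $O(n^7\log n\,\log(H/\varepsilon))$ oracle calls and the same memory. Both algorithms replace the window of past iterates with a window encoded by a weighted spanning tree.

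**Keywords** Markov decision process, value iteration, Anderson acceleration, limited memory, oracle complexity

## 1 Introduction

Solving a Markov decision process (MDP) is the basic computational task in reinforcement learning. Value iteration (VI) and policy iteration (PI) are the classical methods [1]. VI keeps a single vector and accesses the model only through Bellman backups, but it needs about $H\log(H/\varepsilon)$ of them. PI often needs far fewer iterations, but each one solves a linear system.

Several acceleration techniques aim to close this gap while keeping the small memory of VI. They include momentum [2], anchoring [3] and Anderson mixing [4, 5]. Li's Anderson accelerated value iteration (A2VI) [6] starts from the observation that a long history of values can stand in for policy evaluation. Because that history is expensive to store, A2VI keeps only the last $k$ values. The rates proved in [6] are still $\gamma^t$, the rate of VI. There is a real obstruction: on a cycle of $n$ states, least-squares Anderson mixing of depth at most $n/2$ can reproduce VI exactly [7].

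With enough memory, a long horizon is no obstacle. Cutting-plane methods [8] and recent algorithms for sup-norm contractions [9, 10] need only $\mathrm{poly}(n,\log(H/\varepsilon))$ backups. They maintain an $n\times n$ matrix, a long history of queries, or weights on tuples of coordinates.

This leaves the question behind [6]: can a method that stores only a few value vectors escape the horizon on every MDP? The corresponding question for general convex optimization was posed in [11], and the known evidence is negative. Optimal query complexity requires superlinear memory [12]. For convex feasibility problems, nearly linear memory can force a number of queries polynomial in $1/\varepsilon$ [13].

In this paper, we show that the answer for MDPs is yes. Let $L=\lceil\log_2(H/\varepsilon)\rceil$. For rewards in $[0,1]$, our algorithm uses $O(nL)$ bits and an expected $O(n^5L^3\log^2n)$ backups of precision $O(L)$ bits (Theorem 1). Its output is always correct, its remaining work is polynomial, and none of the bounds depends on the number of actions. We know of no earlier black-box method that has both the memory of VI and a number of backups polynomial in $n$ and $L$. Theorem 2 gives a deterministic version for an oracle that also reports greedy transition probabilities.

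The proof rests on one property of the Bellman equation. When a first-order method stalls on a general convex problem, it has located the solution along some direction. That direction takes $n$ numbers to record, and $n$ directions are needed. We show that for an MDP the direction can be taken to be *the difference between the values of two states* (Lemma 2). All the information worth keeping then fits on a spanning tree.

## 2 Preliminaries

Consider an MDP with states $1,\dots,n$, where $n\ge2$, a finite action set, transition probabilities $P(\cdot\mid s,a)$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The Bellman operator and its residual are

$$\Gamma(v)(s)=\max_a\big(r(s,a)+\gamma P(\cdot\mid s,a)\cdot v\big),\qquad B(v)=\Gamma(v)-v .$$

The optimal value $v^*\in[0,H]^n$ is the fixed point of $\Gamma$. We write $\bar v$ for the mean of the entries of $v$, $\mathrm{sp}(v)=\max_s v(s)-\min_s v(s)$ for its span, and $\mathbf e_s$ for a coordinate vector. The following facts are standard [1]:

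$$B(v+\kappa\mathbf 1)=B(v)-\tfrac{\kappa}{H}\mathbf 1,\qquad \|v-v^*\|_\infty\le H\|B(v)\|_\infty,\qquad \mathrm{sp}(\Gamma(u)-\Gamma(v))\le \mathrm{sp}(u-v). \tag{1}$$

In addition, $B(v)\le0$ implies $v\ge v^*$.

### 2.1 Backups and memory

Let $0<\varepsilon\le1/2$. The task is to output $v$ with $\|v-v^*\|_\infty\le\varepsilon$. For a large absolute constant $C$, the algorithm is given $n$, $L$ and the first $CL$ bits of $\gamma$.

A *backup* takes a vector $v$ with $O(L)$-bit fixed-point entries. It returns $\Gamma(v)$ to within $2^{-CL}$, rounded in an arbitrary but fixed way, and reveals no actions or probabilities. *Memory* counts all working bits, including the current query and its answer.

An algorithm that holds its output needs at least $n\log_2(H/(3\varepsilon))$ bits. To see this, take $n$ absorbing states whose rewards are multiples of $3\varepsilon/H$. This gives at least $(H/(3\varepsilon))^n$ optimal values at pairwise distance at least $3\varepsilon$.

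### 2.2 Mixing by exponential weights

Anderson mixing chooses its weights by minimizing a combination of residuals. We use exponential weights instead. Given loss vectors $f_1,\dots,f_N\in[-1,1]^M$ and $\eta>0$, let $\alpha_t$ be the probability vector with $\alpha_t(i)\propto\exp(-\eta\sum_{t'<t}f_{t'}(i))$. Then, for every sequence of losses [14, Theorem 2.2],

$$\sum_{t=1}^N\alpha_t\cdot f_t-\min_i\sum_{t=1}^Nf_t(i)\le\frac{\ln M}{\eta}+\frac{\eta N}{2}. \tag{2}$$

## 3 Tree-mixed value iteration

Tree-mixed value iteration (TMVI) has three ingredients: a convex objective, a window stored as a tree, and a way of sampling transitions.

**The objective.** Define

$$q_{sa}=\gamma P(\cdot\mid s,a)+\tfrac{1-\gamma}{n}\mathbf 1,\qquad h_s(v)=\max_a\big(r(s,a)+q_{sa}\cdot v\big),\qquad U(v)=\max_s\big(h_s(v)-v(s)\big).$$

Each $q_{sa}$ is a probability vector with entries at least $1/(nH)$. Since $h_s(v)=\Gamma(v)(s)+(1-\gamma)\bar v$, one backup evaluates every $h_s$ and $U$. The function $U$ is convex and is unchanged when a constant is added to $v$. We call $(s,a)$ *$\delta$-greedy at $x$* if

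$$r(s,a)+q_{sa}\cdot x-x(s)\ge U(x)-\delta .$$

**The window.** The algorithm stores a center $c\in\mathbb R^n$ and a spanning tree $T$ on the states, with a width $w_e>0$ on each edge. Any pair of states may be an edge. Define the seminorm

$$\|d\|_T=\sum_{e=\{i,j\}\in T}\frac{|d(i)-d(j)|}{w_e}.$$

If $w_{\max}$ is the largest width, summing along a path gives

$$\mathrm{sp}(d)\le w_{\max}\|d\|_T. \tag{3}$$

The aim is to keep $\|c-v^*\|_T\le1$ while the widths shrink.

Let $S_e$ be the component of $T-e$ that does not contain state $1$. List the vectors $\pm w_e\mathbf 1_{S_e}$ as $b_1,\dots,b_{2n-2}$. Up to a constant, every $d$ has a unique expansion $\sum_e\xi_ew_e\mathbf 1_{S_e}$, and $\|d\|_T=\sum_e|\xi_e|$. Hence

$$\mathcal W=\{z:\|z-c\|_T\le2\}=\mathrm{conv}\{c+2b_1,\dots,c+2b_{2n-2}\}+\mathbb R\mathbf 1 .$$

The vectors $c+2b_i$ form our window. There are $2n-2$ of them, but together they occupy only $O(n)$ numbers.

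**Sampling.** Let $m(s,j)$ be the largest width on the tree path from $s$ to $j$, with $m(s,s)=0$. For each pair $(s,a)$ define a probability distribution on the states by

$$\mu_{sa}(j)=y_{sa}\,q_{sa}(j)\,m(s,j),\qquad y_{sa}=\Big(\sum_jq_{sa}(j)\,m(s,j)\Big)^{-1}. \tag{4}$$

Given $x$, an *ideal sampler* selects a $\delta$-greedy pair $(s,a)$. It returns $s$, an estimate of $U(x)$ with error at most $\delta/2$, and two fresh independent draws $j,j'$ from $\mu_{sa}$. Lemma 3 constructs a procedure Sample that imitates it with $O(\log n)$ backups.

### 3.1 The algorithm

Put $\ell=L+4$ and $\Lambda=2^\ell$, so that $\Lambda\ge16H/\varepsilon\ge32H$. If $\Lambda<32n$, then $H<n$, and we simply run $n(L+1)$ steps of VI from zero. This attains accuracy $\varepsilon$ in $O(nL)$ bits. From now on we therefore assume $n,H\le\Lambda/32$, and in particular $\Lambda\ge64$. Set

$$K=8n\ell,\qquad \eta=\frac1{400nK},\qquad N=\frac{2\lceil\log_2 2n\rceil}{\eta^2},\qquad \delta=\Lambda^{-12}. \tag{5}$$

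Since $N\le20(32n)^4\ell^3\le 20\Lambda^4\ell^3$, these parameters satisfy

$$K\le\Lambda^2/32,\qquad N\le\Lambda^7,\qquad \eta N\ge2,\qquad \frac{\ln 2n}{\eta}+\frac{\eta N}2\le\eta N. \tag{6}$$

**Algorithm 1** Tree-mixed value iteration (TMVI)

```
 1: T ← star centered at state 1;  w_e ← Λ² for every edge;  c ← 0;
 2: while w_max > Λ^(−2) do
 3:     draw τ uniformly from {1,…,N};  θ_i ← 0 for i = 1,…,2n−2;
 4:     for t = 1,…,N do
 5:         α_i ← exp(−ηθ_i) / Σ_k exp(−ηθ_k);  x_t ← c + 2 Σ_i α_i b_i;
 6:         (U_t, s_t, j_t, j'_t) ← Sample(x_t);
 7:         θ_i ← θ_i + (b_i(j_t) − b_i(s_t)) / m(s_t, j_t) for every i;
 8:         if U_t is the smallest of U_1,…,U_t then x̂ ← x_t;
 9:         if t = τ then (s, j) ← (s_t, j'_t);
10:     end for
11:     e ← a widest edge on the path from s to j;
        if w_e ≤ Λ^(−6) then go to line 1;
12:     add to c the multiple of 1_{S_e} that gives c(s) − c(j) = x̂(s) − x̂(j);
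13:     replace e by the edge {s, j}, with width w_e/2;
14: end while
15: compute B(c) to within Λ^(−2)/2;
    if the computed span exceeds 3Λ^(−2) then go to line 1;
16: Return: c + H·max_s B(c)(s)·1.
```

A pass through the while loop is an *epoch*. A run from line 1 until the next restart or return is an *attempt*. We also restart if Sample returns a draw equal to $s_t$, which an ideal sampler never does.

In line 5, the weights are rounded to nonnegative multiples of $\Lambda^{-9}$, with sum at most $1$ and total error at most $\Lambda^{-8}$. Thus $x_t\in\mathcal W$. Of the iterates, only the current one and $\hat x$ are stored.

### 3.2 Comparison with VI, A2VI and cutting planes

Like A2VI under the convex combination constraint, TMVI backs up a mixture of the vectors in a window. The difference lies in what the window remembers. A2VI discards a vector after $k$ steps. TMVI keeps an estimate of a value difference until a sharper estimate across the same cut replaces it. Its queries need not lie in the span of past iterates and backups.

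**Table 1** Guarantees for general MDPs when $H\ge n$

| Method | Backups | Storage |
|---|---|---|
| VI | $O(HL)$ | $O(1)$ vectors |
| A2VI with rejection, under the conditions of [6] | $O(HL)$ | $O(k)$ vectors |
| Cutting planes [8] | $n^2\,\mathrm{poly}(L)$ | an $n\times n$ matrix |
| TMVI | $O(n^5L^3\log^2n)$ expected | $O(1)$ vectors |

The bound for TMVI improves on that for VI once $H$ exceeds $n^5$ by logarithmic factors. For horizons that are superpolynomial in $n$, the improvement is superpolynomial at any fixed accuracy.

## 4 Theoretical analysis

We begin with elementary properties of the objective and of the tree update.

**Lemma 1.** The following statements hold.

(i) $v^*$ minimizes $U$.

(ii) All widths lie in $[\Lambda^{-6},\Lambda^2]$, and an attempt starts at most $K$ epochs.

(iii) During an epoch, $y_{sa}\le\Lambda^4$ for every $(s,a)$.

(iv) Let $d=\hat x-v^*$. In the sum defining $\|c-v^*\|_T$, lines 12–13 replace the term of $e$ by $2|d(j)-d(s)|/m(s,j)$ and leave all other terms unchanged.

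*Proof.* (i) Given $v$, let $u=v+H\max_sB(v)(s)\,\mathbf 1$. By (1), $B(u)\le0$, so $u\ge v^*$. Therefore $HU(v)=\bar u\ge\overline{v^*}=HU(v^*)$.

(ii) The widths are powers of two that start at $\Lambda^2$, and only a width larger than $\Lambda^{-6}$ is ever halved. Each completed epoch lowers $\sum_e\log_2w_e$ by one. Hence at most $8\ell(n-1)<K$ epochs are completed.

(iii) Take $j$ on the opposite side of a widest edge from $s$. Then $q_{sa}(j)\,m(s,j)\ge w_{\max}/(nH)\ge\Lambda^{-4}$.

(iv) Exactly one of $s,j$ lies in $S_e$. So line 12 is well defined and line 13 produces a spanning tree. The only edge of the old tree that leaves $S_e$ is $e$, so the differences of $c$ along the other edges do not change. On the new edge, $c-v^*$ has the same difference as $d$, and the width is $m(s,j)/2$. ∎

The next lemma is the main step. Consider an epoch in which $(s_t,a_t)$ is $\delta$-greedy at $x_t\in\mathcal W$ for each $t$. Abbreviate $q_t=q_{s_ta_t}$ and $y_t=y_{s_ta_t}$, and define

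$$g_t=y_t(q_t-\mathbf e_{s_t}),\qquad R=1+\max_{z\in\mathcal W}\sum_{t=1}^Ng_t\cdot(x_t-z).$$

The maximum is finite because $g_t\cdot\mathbf 1=0$. The lemma says that if the regret $R$ is small, the best iterate has nearly the same error at both ends of a typical greedy transition.

**Lemma 2.** Suppose that $\|c-v^*\|_T\le1$, and that $\hat x\in\mathcal W$ satisfies $U(\hat x)\le\min_tU(x_t)+\delta$. Let $d=\hat x-v^*$. Then for every state $s$,

$$\sum_{t:\,s_t=s}y_t\sum_jq_t(j)\,|d(j)-d(s)|\le5R. \tag{7}$$

*Proof.* Put $A_t(z)=g_t\cdot(x_t-z)+1/N$. By definition, $\sum_tA_t(z)\le R$ for all $z\in\mathcal W$.

Let $z$ be $v^*$ or $\hat x$. Both lie in $\mathcal W$ and satisfy $U(z)\le U(x_t)+\delta$, the former by Lemma 1(i). Thus

$$r(s_t,a_t)+q_t\cdot z-z(s_t)\le U(z)\le r(s_t,a_t)+q_t\cdot x_t-x_t(s_t)+2\delta .$$

This gives $g_t\cdot(x_t-z)\ge-2\delta y_t\ge-2\Lambda^{-8}\ge-1/N$. Hence $A_t(v^*)\ge0$ and $A_t(\hat x)\ge0$. Since $g_t\cdot d=A_t(v^*)-A_t(\hat x)$, we obtain

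$$\sum_t|g_t\cdot d|\le2R. \tag{8}$$

Now fold the error at $s$ by setting $\psi(j)=|d(j)-d(s)|$. Folding does not increase the absolute difference along any edge, so

$$\|\psi\|_T\le\|d\|_T\le\|\hat x-c\|_T+\|c-v^*\|_T\le3 .$$

It follows that $v^*-\psi/3\in\mathcal W$, and therefore

$$\sum_tg_t\cdot\psi=3\sum_t\big(A_t(v^*-\psi/3)-A_t(v^*)\big)\le3R. \tag{9}$$

Because $\psi(s)=0$, the terms of (9) with $s_t=s$ add up to the left side of (7). For every other term, the fact that $q_t$ is a probability vector gives

$$g_t\cdot\psi\ge y_t\big(|q_t\cdot d-d(s)|-|d(s_t)-d(s)|\big)\ge-y_t\,|q_t\cdot d-d(s_t)|=-|g_t\cdot d| .$$

By (8), these other terms add up to at least $-2R$. Together with (9), this proves (7). ∎

We next show how to sample a transition from backups alone.

**Lemma 3.** There is a procedure Sample with the following property. During an epoch, for any $x$ with $O(\ell)$-bit entries, it uses $O(\log n)$ backups, $O(n\ell)$ bits and polynomial time. It can be coupled with an ideal sampler so that their outputs differ with probability at most $\Lambda^{-10}$.

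*Proof.* Compute all the numbers $h_s(x)-x(s)$ to within $\delta/8$. Return the largest computed number as the estimate of $U(x)$, and its index as $s$. Then $h_s(x)-x(s)\ge U(x)-\delta/4$. Write $h=h_s$.

*Step 1: find a point near which $h$ is almost affine.* Put $G=\Lambda^{31}$, $\lambda=\delta/(4G)$ and $\kappa=\Lambda^{-19}$. Draw $x'$ uniformly from $x+\lambda\{0,\dots,G-1\}^n$. For the analysis only, let $a$ be the first action attaining $h(x')$, and let $q=q_{sa}$. Since $x\le x'\le x+(\delta/4)\mathbf 1$ and $h$ is monotone,

$$r(s,a)+q\cdot x\ge h(x')-\delta/4\ge h(x)-\delta/4 .$$

So $(s,a)$ is $\delta$-greedy at $x$.

Let $D_i=h(x'+\lambda\mathbf e_i)+h(x'-\lambda\mathbf e_i)-2h(x')\ge0$. Fix all coordinates of $x'$ except the $i$th, and sum $D_i$ over the $G$ values of that coordinate. The sum telescopes to a difference of two increments of $h$, each of which lies in $[0,\lambda]$. Hence $\mathbb E D_i\le\lambda/G$. By Markov's inequality, with probability at least $1-n\Lambda^{-12}$ we have $D_i\le\kappa\lambda$ for all $i$. Assume that this event occurs.

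The function $E(z)=h(x'+z)-h(x')-q\cdot z$ is convex and nonnegative, and $E(\lambda\mathbf e_i)+E(-\lambda\mathbf e_i)=D_i$. Consequently,

$$0\le E(z)\le\kappa\lambda\qquad\text{whenever }\|z\|_1\le\lambda. \tag{10}$$

*Step 2: evaluate the distribution function.* Let $Z_k=\sum_{j\le k}q(j)\,m(s,j)$. Define $z_k(j)=\lambda\Lambda^{-3}m(s,j)$ for $j\le k$, and $z_k(j)=0$ otherwise. Then $\|z_k\|_1\le\lambda$. Compute

$$\tilde Z_k=\frac{\Lambda^3}{\lambda}\big(h(x'+z_k)-h(x')\big)$$

from values of $h$ accurate to $\kappa\lambda/2$. By (10) and Lemma 1(iii),

$$|\tilde Z_k-Z_k|\le2\kappa\Lambda^3\le\omega Z_n,\qquad\text{where }\omega=2\Lambda^{-12}.$$

*Step 3: invert it.* For $u$ uniform on $(0,1)$, the least $k$ with $Z_k\ge uZ_n$ has distribution $\mu_{sa}$. This is the ideal draw. The procedure generates a truncation $\tilde u$ of $u$ with error at most $\omega$, and runs bisection on the test $\tilde Z_k\ge\tilde u\tilde Z_n$. This takes $O(\log n)$ backups.

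The quantities $\tilde Z_k-\tilde u\tilde Z_n$ and $Z_k-uZ_n$ differ by at most $3\omega Z_n$. So all the tests agree with the ideal ones unless $u$ is within $3\omega$ of some $Z_k/Z_n$. That has probability at most $6n\omega$. The second draw uses the same $x'$ and a fresh $u$.

The total probability of disagreement is at most $n\Lambda^{-12}+12n\omega\le\Lambda^{-10}$. Only a constant number of vectors is held at a time, and all entries have $O(\ell)$ bits. ∎

In the rest of this section, the ideal sampler is the one constructed in this proof.

**Lemma 4.** Suppose that an epoch starts with $\|c-v^*\|_T\le1$ and uses the ideal sampler. Let $(s,j)$ be the pair kept in line 9, and let $d=\hat x-v^*$. Conditionally on the past,

$$\mathbb E\,\frac{2|d(j)-d(s)|}{m(s,j)}\le\frac1{8K}.$$

*Proof.* We first bound $\mathbb ER$. Let $\hat g_t=(\mathbf e_{j_t}-\mathbf e_{s_t})/m(s_t,j_t)$. By (4), the mean of $\hat g_t$ given $(s_t,a_t)$ and the earlier steps is $g_t$.

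Line 7 adds the loss $\hat g_t\cdot b_i$ to $\theta_i$. If $b_i=\pm w_e\mathbf 1_{S_e}$, this loss is $\pm w_e/m(s_t,j_t)$ when $e$ is on the path from $s_t$ to $j_t$, and zero otherwise. So it lies in $[-1,1]$. By (2), (6) and the rounding rule,

$$\sum_t\hat g_t\cdot(x_t-z)\le2\eta N+2N\Lambda^{-8}\le 2\eta N+1\qquad\text{for all }z\in\mathcal W .$$

It follows that

$$R\le2\eta N+2+\sum_t(g_t-\hat g_t)\cdot(x_t-c)+2\max_iY_i,\qquad\text{where } Y_i=\sum_t(\hat g_t-g_t)\cdot b_i .$$

The sum involving $x_t-c$ has mean zero. Each $Y_i$ is a sum of martingale differences with conditional range at most $2$, so Hoeffding's lemma gives $\mathbb E\exp(\eta Y_i)\le\exp(\eta^2N/2)$. By Jensen's inequality and (6),

$$\mathbb E\max_iY_i\le\frac1\eta\ln\sum_i\mathbb E\exp(\eta Y_i)\le\eta N .$$

Thus $\mathbb ER\le4\eta N+2\le5\eta N$.

Now condition on the trajectory $(x_t,U_t,s_t,a_t,j_t)_{t\le N}$. It determines $d$ and $R$, and it makes no use of $\tau$ or of the draws $j'_t$. So $\tau$ is still uniform, and $j'_t$ still has distribution $\mu_{s_ta_t}$. The conditional mean of $|d(j)-d(s)|/m(s,j)$ is therefore

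$$\frac1N\sum_{t}y_t\sum_{k}q_t(k)\,|d(k)-d(s_t)| .$$

Each $U_t$ has error at most $\delta/2$, so $U(\hat x)\le\min_tU(x_t)+\delta$. Summing (7) over the $n$ states bounds the last display by $5nR/N$. The expectation in the lemma is then at most $50n\eta=1/(8K)$. ∎

**Theorem 1.** Consider any discounted MDP with $n\ge2$ states, finitely many actions and rewards in $[0,1]$, and let $0<\varepsilon\le1/2$. In the model of Section 2.1, TMVI (with VI used when $\Lambda<32n$) has the following properties.

(i) Its output $v$ always satisfies $\|v-v^*\|_\infty\le\varepsilon$.

(ii) Its expected number of backups is $O(n^5L^3\log^2n)$, and its expected additional running time is polynomial in $n$ and $L$.

(iii) It always uses $O(nL)$ bits of memory.

*Proof.* The case $\Lambda<32n$ was treated in Section 3.1.

(i) If the test in line 15 is passed, then $\mathrm{sp}(B(c))\le4\Lambda^{-2}$. By (1), the vector $u=c+H\max_sB(c)(s)\,\mathbf 1$ satisfies $\|B(u)\|_\infty=\mathrm{sp}(B(c))$, and hence $\|u-v^*\|_\infty\le4H\Lambda^{-2}$. Line 16 computes $u$ to within $H\Lambda^{-2}$, and $5H\Lambda^{-2}\le\varepsilon$.

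(ii) Consider first an attempt that uses the ideal sampler. If its $k$th epoch exists and starts with $\|c-v^*\|_T\le1$, let $X_k$ be the quantity whose mean is bounded in Lemma 4. Otherwise let $X_k=0$. By Lemmas 1(ii) and 4, $\mathbb E\sum_kX_k\le1/8$. So $\sum_kX_k\le1/2$ with probability at least $3/4$.

Initially each edge contributes at most $H/\Lambda^2\le1/(2n)$ to $\|c-v^*\|_T$, so this seminorm starts below $1/2$. On the event $\sum_kX_k\le1/2$, Lemma 1(iv) and induction show that it stays at most $1$ throughout the attempt.

By (4) and Lemma 1(iii), a draw has $m(s,j)\le\Lambda^{-6}$ with probability at most $\Lambda^{-2}$. So line 11 restarts the attempt with probability at most $K\Lambda^{-2}\le1/32$. By Lemma 3, the actual attempt differs from the ideal one with probability at most $KN\Lambda^{-10}\le1/64$.

With probability greater than $1/2$, the actual attempt therefore reaches line 15 with $\|c-v^*\|_T\le1$ and $w_{\max}\le\Lambda^{-2}$. Then (3) gives $\mathrm{sp}(c-v^*)\le\Lambda^{-2}$, and (1) gives $\mathrm{sp}(B(c))\le2\Lambda^{-2}$. So the test is passed.

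The expected number of attempts is thus at most two. Each attempt has at most $KN=O(n^5\ell^3\log n)$ steps, and each step takes $O(\log n)$ backups and polynomial time.

(iii) The tree and its widths take $O(n\ell)$ bits. Each $\theta_i$ is a multiple of $\Lambda^{-8}$ of magnitude at most $N$. The entries of $x_t-c$ are multiples of $\Lambda^{-15}$ of magnitude at most $2\Lambda^2$. By (3), the same is true of the change made to $c$ in line 12.

There are at most $K$ such changes in an attempt, so $c$, $x_t$ and $\hat x$ have $O(\ell)$-bit entries. The weights are needed only to $O(\ell)$ bits. After subtracting $\min_i\theta_i$, they can be computed in $O(\ell)$-bit arithmetic. Lemma 3 accounts for the remaining storage, and $\ell=O(L)$. ∎

**Remark.** Theorem 1 also holds for any monotone $\Gamma$ with convex coordinates such that $\Gamma(v+\kappa\mathbf 1)=\Gamma(v)+\gamma\kappa\mathbf 1$ and $0\le\Gamma(0)\le\mathbf 1$. Each coordinate of such a map is the maximum of its supporting affine functions, whose slopes are $\gamma$ times probability vectors. These functions play the role of actions, and the bound on rewards was used only to ensure $v^*\in[0,H]^n$. After normalization, this covers continuous action sets and entropy-regularized backups.

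## 5 Deterministic tree-mixed value iteration

The improvement step of PI reveals more than a backup does. A *greedy oracle* takes $v$ and a state $s$. It returns $\Gamma(v)$ and the row $P(\cdot\mid s,a)$ of an action $a$ that attains $\Gamma(v)(s)$. The values, the row and the optimality of $a$ are all accurate to $2^{-CL}$, and the answer is a fixed function of the query. With this oracle, randomness is unnecessary and the dependence on $L$ becomes linear.

**Theorem 2.** For the MDPs and accuracies of Theorem 1, a deterministic algorithm computes $v$ with $\|v-v^*\|_\infty\le\varepsilon$ using $O(n^7L\log n)$ calls to a greedy oracle, $O(nL)$ bits of memory, and additional time polynomial in $n$ and $L$.

*Proof.* As before, use VI if $\Lambda<32n$. Otherwise take $\eta=1/(60n^3)$ in (5), so that $N=7200n^6\lceil\log_22n\rceil$. The inequalities (6) remain true. We make two changes to Algorithm 1.

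First, at step $t$, two oracle calls give an estimate of $U(x_t)$ to within $\delta/2$, the state $s_t$ of a $\delta$-greedy pair, and its row $q_t$. In line 7 we add to $\theta_i$ a multiple of $\Lambda^{-8}$ in $[-1,1]$ that is within $\Lambda^{-8}$ of $g_t\cdot b_i$. This is possible because $g_t\cdot b_i$ is an average of numbers in $[-1,1]$, and $y_t\le\Lambda^4$ makes $O(\ell)$ bits of $q_t$ sufficient. By (2),

$$R\le2\eta N+6N\Lambda^{-8}+1\le3\eta N .$$

Second, we select the new edge as follows. During the epoch, count how often each state occurs as $s_t$. Let $s$ be a most frequent state, with count $N_s\ge N/n$. Then repeat the same $N$ steps and accumulate

$$F_j=\sum_{t:\,s_t=s}y_t\,q_t(j)\,m(s,j),\qquad j=1,\dots,n,$$

each to within $N_s/(4n)$. Choose the $j$ with the largest computed value. Since $\sum_jF_j=N_s$, this choice satisfies

$$F_j\ge\frac{N_s}{2n}\ge\frac{N}{2n^2}.$$

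If $m(s,j)\le\Lambda^{-6}$, we would have $F_j\le N_s\Lambda^{-2}<N_s/(2n)$. So $j\ne s$, and line 11 never restarts.

We claim that every edge always contributes at most $1/n$ to $\|c-v^*\|_T$. This holds initially. If it holds at the start of an epoch, Lemma 2 applies and gives $F_j|d(j)-d(s)|/m(s,j)\le5R$. By Lemma 1(iv), the new edge contributes

$$\frac{2|d(j)-d(s)|}{m(s,j)}\le\frac{10R}{F_j}\le60\eta n^2=\frac1n,$$

and the other contributions are unchanged. This proves the claim.

As in Theorem 1, the first attempt therefore passes line 15 and returns a correct answer. It makes $O(KN)=O(n^7\ell\log n)$ oracle calls. The counts and the numbers $F_j$ take $O(n\ell)$ further bits. ∎

If the model is presented as a stream of rewards and transition rows, one pass implements the greedy oracle. Theorem 2 then solves the MDP with a number of passes and an amount of memory that are both independent of the number of actions.

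## 6 Related work

The question studied here comes from the truncated history of A2VI [6]. Lerman and Zhang [7] determine when a finite Anderson window improves the convergence factor on periodic chains. Quartz et al. [15] show that unsafeguarded Anderson acceleration can diverge on general contractions. The quasi-Newton method of Zhou et al. [16] converges globally on MDPs, but it stores an approximate inverse Jacobian. The lower bounds of [2, 3] concern span methods on instances whose size grows with the number of iterations, so they do not address $H\gg n$.

For general sup-norm contractions, Chen et al. [9] proved that polynomially many queries suffice. Soleymani and Farina [17] obtained quasi-polynomial time, and a polynomial-time algorithm due to OpenAI is presented in [10]. These results cover games, which ours do not. We know of no linear-memory implementation of the polynomial-query algorithms.

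Liu et al. [18] solve explicitly given linear systems in polynomial time and linear space. For an explicitly stored MDP, their solver could plausibly be used inside a barrier method. That route would enumerate the actions and would not be available from backups alone. What Theorems 1 and 2 add is oracle access and independence of the number of actions.

Several of our ingredients have earlier sources.

- The quantity $HU(v)$ is the mean of a MacQueen-type upper bound on $v^*$ [19].
- Alternating a first-order phase with a change of geometry is the pattern of rescaling algorithms for linear programming [20, 21].
- Tree preconditioners go back to Vaidya (see [22]), and corrections along groups of states to adaptive aggregation [23].
- Lemma 2 is related to the principle that an arc carrying a large flow fixes a difference of potentials [24], and to the use of Eulerian scalings for directed Laplacians [25].
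- Step 1 of Lemma 3 adapts the randomized finite differences of Lee et al. [8].
- The bound on $\mathbb ER$ is a standard stochastic mirror descent argument [26].

## 7 Conclusion

A discounted MDP can be solved from black-box backups in polynomial expected time with the memory of value iteration, up to a constant factor. Limited memory is therefore compatible with a polylogarithmic dependence on the horizon.

The result is a complexity bound. Its constants and its exponent in $n$ are large, it needs accurate backups rather than sampled ones, and we make no claim about practical speed. It remains open whether linear memory allows a nearly linear number of backups, whether backups alone suffice without randomness, and whether the result extends to stochastic games.
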